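# UNIVERSALITY IN RANDOM MATRICES WITH STRONG LEVEL CONFINEMENT: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unitary ensembles of $n\times n$ random matrices with an even confinement potential of Freud or Erdős type are treated without any input from the asymptotic theory of orthogonal polynomials. We prove the large-$n$ formulas of Freilikher, Kanzieper and Yurkevich for the density of levels, the sine kernel, the smoothed connected correlator, and the one- and two-point Green's functions. They hold uniformly in the bulk of the spectrum. For those Erdős potentials whose mean-field density is infinite at the origin, a fixed neighbourhood of the origin is removed. The main tools are integration by parts, uniqueness for bounded harmonic functions, and a $2\times2$ linear differential equation.

---

A Hermitian matrix $\mathbf H$ drawn with weight $\exp\{-2\operatorname{tr}V(\mathbf H)\}$ is the standard model for the levels of a complex quantum system without time-reversal symmetry [1]. Physics does not prescribe the confinement potential $V$, so one needs to know which predictions survive a change of $V$. The eigenvalues have joint density proportional to $\prod_{i<j}(x_i-x_j)^2\prod_i w(x_i)$, where $w=e^{-2V}$. Let $P_k$ be the orthonormal polynomials for $w$, and put $\psi_k=P_ke^{-V}$. For even $V$,
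$$x\psi_k=b_{k+1}\psi_{k+1}+b_k\psi_{k-1},\qquad b_k>0. \tag{1}$$
All correlation functions are determinants of the projection kernel
$$K(x,y)=\sum_{k<n}\psi_k(x)\psi_k(y)=b\,\frac{\Psi(x)\wedge\Psi(y)}{x-y}, \tag{2}$$
where $b=b_n$, $\Psi=(\psi_n,\psi_{n-1})^T$ and $u\wedge v=u_1v_2-u_2v_1$. In particular, the density of levels is $K(x,x)$, and the connected density correlator at $x\ne y$ is $-K(x,y)^2$.

Freilikher, Kanzieper and Yurkevich [2], following Brézin and Zee [3], found that for Freud and Erdős potentials the rescaled local correlations do not depend on $V$, while the smoothed ones depend only on the band edge. They inserted Lubinsky's strong asymptotics of $P_n$ [4] into Eq. (2). That theorem carries the difficulty of the problem. It is also a mean-square statement, and Ref. [2] uses it pointwise without estimating the remainder.

Several complete proofs of local universality have appeared since. The Riemann–Hilbert method and its $\bar\partial$ extension [5] give full polynomial asymptotics. Pastur and Shcherbina [6] avoid such asymptotics for potentials $nV$ that are locally $C^3$, by combining the equilibrium problem with a nonlinear equation for the limiting kernel. For the potentials considered here, the simplest route we know is that of Levin and Lubinsky [7]. It uses localization or entire functions of exponential type, and starts from asymptotics supplied by weighted potential theory and polynomial approximation [8]. The Weyl-function method [9] works at a fixed energy, and so reaches only the centre of a growing band. The recent characterization of the sine process by loop equations [10] applies far beyond unitary ensembles, through a substantial uniqueness theorem. Smoothed correlations are usually treated separately, by loop equations [11].

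Our purpose is to obtain both kinds of universality from one short, self-contained argument. The closest earlier work is that of Kanzieper and Freilikher [12]. They extract correlations from Shohat's differential equation [13], given the large-$n$ behaviour of $b_n$. The use of positivity in that equation to bound $\psi_n$ is known from Refs. [8,14]. We also borrow Freud's identities [15], the study of recurrence coefficients through integration by parts in Stieltjes transforms [16], and the use of limits of shifted recurrences and of arguments of Herglotz functions [17]. We have not found two of the steps elsewhere. One is the proof below of Freud's conjecture on $b_n$, first established for general exponential weights in Ref. [18]. The other is the trace argument that fixes the amplitude of $\psi_n$ and its Cauchy transforms at once.

Let $V$ be even, continuous, and $C^2$ on $(0,\infty)$ with $V'>0$ there. Put $T=1+xV''/V'$. We say that $V$ is of *Freud type* if $1<A\le T\le B$ for some constants $A,B$. It is of *Erdős type* if $T$ is nondecreasing, $T(0+)>0$ and $T(\infty)=\infty$. These classes contain those of Ref. [2], whose further conditions are not needed. Since $xV'$ increases from $0$ to $\infty$, the band edge $a_n\to\infty$ is uniquely defined by the first of the equations
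$$n=\frac1\pi\int_{-a_n}^{a_n}\frac{yV'(y)\,dy}{\sqrt{a_n^2-y^2}},\qquad
\omega(x)=\frac1{\pi^2}\int_{-a_n}^{a_n}\frac{V'(x)-V'(y)}{x-y}\,\frac{\sqrt{a_n^2-x^2}}{\sqrt{a_n^2-y^2}}\,dy. \tag{3}$$
The function $\omega$ is the density proposed in Ref. [2], because the term with $V'(x)$ has zero principal value. It is finite at the origin exactly when
$$\int_0^1V'(y)\,\frac{dy}{y}<\infty. \tag{4}$$
This holds for every Freud potential, and for every Erdős potential with $T(0+)>1$.

We prove the following theorem. *Let $V$ be of Freud or Erdős type, and fix $0<r<1$. If (4) holds, then as $n\to\infty$ the smoothed correlator, the local kernel, the density of levels and the Green's functions obey Eqs. (22)–(29), uniformly for $|x|\le ra_n$. If (4) fails, they obey them uniformly for $\delta\le|x|\le ra_n$, for each fixed $\delta>0$.*

Some exclusion is necessary in the second case, since $K(0,0)$ is finite and $\omega(0)$ is not. We assume (4) until that case is treated at the end. Then $T\ge1$, since otherwise $V'(0+)=\infty$. Thus $V$ is convex and $C^1$.

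We measure energies in units of $a_n$, rescaling $V,\psi_k,b_k,K,\omega$ accordingly, and set
$$F=\frac{V'}n,\qquad Q(x,y)=\frac{F(x)-F(y)}{x-y}\ge0,\qquad d\sigma=\frac{dx}{\pi\sqrt{1-x^2}}\ \text{ on }(-1,1).$$
With $x=\cos\theta$, Eq. (3) becomes
$$\int xF\,d\sigma=1,\qquad \pi\omega=nh\sin\theta,\qquad h(x)=\int Q(x,y)\,d\sigma(y). \tag{5}$$
Constants $c,C>0$ may depend on $V$ and $r$, but not on $n$. By Eq. (5), $F(1)\ge1$ and $F(r)\le C$. We need two more properties of $F$.

(a) Every subsequence has a further one along which $F\to F_\infty$ locally uniformly on $(-\ell,\ell)$, with $F_\infty$ locally Lipschitz away from $0$. In the Freud case $\ell=\infty$. In the Erdős case $\ell=1$, $F_\infty=0$, and $F\to\infty$ on $(1,\infty)$.

(b) $Q$ is bounded on $[-r,r]^2$ outside any fixed neighbourhood of $(0,0)$. For some $\gamma>0$, all small $\epsilon$ and $|x|\le r$, one has $\int_{|y-x|<\epsilon}Q\,dy\le C\epsilon^\gamma+o(1)$.

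Both follow from $xF'=[T(a_nx)-1]F$. In the Freud case this gives $F(1)\le2^{B-1}F(1/2)\le C$, and then $F'\le C(x^{A-2}+x^{B-2})$ for $x>0$. So $F$ is uniformly Hölder on compact sets with exponent $\gamma=\min(A-1,1)$, and (a), (b) follow.

In the Erdős case, $F(y)/F(x)\ge(y/x)^{T(a_nx)-1}$ for $0<x<y$. Hence $F\to\infty$ on $(1,\infty)$, while $F(r)\to0$ and $F'(r)\to0$ for each $r<1$. Also $a_n=n^{o(1)}$, because the original $V'$ outgrows every power. Choose $x_0$ with $T(x_0)\ge2$. Then $F'$ is nondecreasing beyond $x_0/a_n$, so it tends to zero uniformly on $[x_0/a_n,r]$.

It remains to check (b) for the part of $F'$ supported in $|x|\le x_0/a_n$. This part adds $(a_n^2/n)Q_0(a_nx,a_ny)$ to $Q$, where $Q_0$ is the difference quotient of the function $f$ equal to the original $V'$ on $[-x_0,x_0]$ and continued by constants. We have $Q_0(X,Y)\le C/|X|$ if $|X-Y|\le|X|/2$, and $Q_0\le2f(3|X-Y|)/|X-Y|$ otherwise. By (4), the contribution to the integral in (b) is $O(a_nn^{-1}\ln a_n)=o(1)$.

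Now put $q_k(z)=\int P_k(y)w(y)\,dy/(z-y)$. Orthogonality gives
$$\int\frac{p(y)P_k(y)w(y)}{z-y}\,dy=p(z)q_k(z)\qquad\text{for polynomials with }\deg p\le k. \tag{6}$$
Since $w'=-2nFw$, integration by parts yields
$$n\int xF\psi_k^2\,dx=k+\tfrac12,\qquad 2nb_k\int F\psi_k\psi_{k-1}\,dx=k, \tag{7}$$
and, with the help of Eq. (6),
$$n\int\frac{F\psi_k^2\,dy}{z-y}=\frac{P_k'(z)}{P_k(z)}\int\frac{\psi_k^2\,dy}{z-y}+\frac12\int\frac{\psi_k^2\,dy}{(z-y)^2}. \tag{8}$$

*The first step is to prove that $b\to\frac12$ and that, weakly,*
$$\Psi\Psi^Tdx-\Omega\,d\sigma\to0,\qquad F\,(\Psi\Psi^Tdx-\Omega\,d\sigma)\to0,\qquad \Omega(x)=\begin{pmatrix}1&x\\x&1\end{pmatrix}. \tag{9}$$

We have $|x|\le1+xF$ and $|F|\le C+2xF$. For $n/2\le k\le2n$, the first of Eqs. (7) therefore bounds both $b_k=\int x\psi_k\psi_{k-1}dx$ and $\int|F|\psi_k^2dx$ from above. The second then gives $b_k\ge c$. By Eq. (1),
$$x^2\psi_k^2\le2b_{k+1}^2\psi_{k+1}^2+2b_k^2\psi_{k-1}^2, \tag{10}$$
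so each moment of $(1+|F|)\psi_{n+j}^2$ is bounded for fixed $j$. Any subsequence thus has a further one along which (a) holds and, for all $j\in\mathbb Z$,
$$b_{n+j}\to\beta_j>0,\qquad\psi_{n+j}^2dx\to\sigma_j,\qquad F\psi_{n+j}^2dx\to\tau_j,\qquad F\psi_{n+j}\psi_{n+j-1}dx\to\kappa_j,$$
the measures converging weakly and with all moments. Both $\sigma_j$ and $x\tau_j$ are even probability measures, and $\sigma_j$ is supported in $[-\ell,\ell]$. On $(-\ell,\ell)$ we have $\tau_j=F_\infty\sigma_j$. Neither $\tau_j$ nor $\kappa_j$ has an atom at $0$, because $F_\infty(0)=0$.

Write $\hat\sigma_j(z)=\int d\sigma_j(y)/(z-y)$, and likewise $\hat\tau_j$, for $\operatorname{Im}z>0$. The zeros of consecutive polynomials interlace, so $|P_k'/P_k-P_{k-1}'/P_{k-1}|\le\pi/\operatorname{Im}z$. Dividing Eq. (8) by $n$, we conclude that $\hat\tau_j/\hat\sigma_j$ does not depend on $j$. Hence, for every real $t$,
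$$\hat\sigma_j\,(t\hat\sigma_0-\hat\tau_0)=\hat\sigma_0\,(t\hat\sigma_j-\hat\tau_j). \tag{11}$$

Take $0<|x|<\ell$ and $t=F_\infty(x)$, and let $z\to x$ vertically. Since $F_\infty$ is Lipschitz near $x$, dominated convergence gives the finite limit
$$t\hat\sigma_j(z)-\hat\tau_j(z)\ \longrightarrow\ \int_{y\ne x}\frac{t\,d\sigma_j(y)-d\tau_j(y)}{x-y}.$$
The measure under this integral is nonnegative, by monotonicity of $F$. It is not zero, since $\tau_j=t\sigma_j$ would contradict $\int y\,d\tau_j=1$ and $\int y\,d\sigma_j=0$. By Eq. (11), $\hat\sigma_j/\hat\sigma_0$ has a positive limit at $x$. The same is true for $|x|>\ell$, where both transforms have the sign of $x$.

Both transforms take values in the lower half-plane. So $\arg\hat\sigma_j-\arg\hat\sigma_0$ is a *bounded* harmonic function whose boundary values vanish almost everywhere. It is therefore zero, and $\hat\sigma_j/\hat\sigma_0$ is constant. Letting $z\to i\infty$ gives $\sigma_j=\sigma_0$, and then $\tau_j=\tau_0$.

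Squaring $b_{k+1}\psi_{k+1}=x\psi_k-b_k\psi_{k-1}$ gives
$$2b_kx\,\psi_k\psi_{k-1}=x^2\psi_k^2+b_k^2\psi_{k-1}^2-b_{k+1}^2\psi_{k+1}^2. \tag{12}$$
After multiplication by $F$, the limit is $2\beta_jx\kappa_j=(x^2+\beta_j^2-\beta_{j+1}^2)\tau_0$. Divide by $x$ and integrate over $x\neq0$. By Eqs. (7), the measures $2\beta_j\kappa_j$ and $x\tau_0$ both have total mass one. Since $\tau_0/x$ is positive and nonzero, $\beta_j=\beta_{j+1}$. Call the common value $\beta$.

Iterating Eq. (1) shows that the even moments of $\sigma_0$ are $\binom{2m}{m}\beta^{2m}$. So $\sigma_0$ is the arcsine law on $[-2\beta,2\beta]$. By Eq. (10), $\tau_0$ is supported in the same interval.

In the Freud case, $\int2\beta xF_\infty(2\beta x)\,d\sigma=1=\int xF_\infty\,d\sigma$, and monotonicity of $F_\infty$ forces $2\beta=1$. In the Erdős case, the support of $\sigma_0$ gives $2\beta\le1$. The nonzero measure $\tau_0$ vanishes on $(-1,1)$, so again $2\beta=1$, and $\tau_0=\frac12(\delta_1-\delta_{-1})$.

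In both cases $\sigma_0=\sigma$ and $\tau_0=\lim F\sigma$, which proves the diagonal entries of Eq. (9). The off-diagonal entries follow from Eq. (12) on division by $x$, their limits having no atom at $0$. As the subsequence was arbitrary, the first step is complete.

*The second step shows that $\Psi$ is bounded in the bulk and solves a differential equation with known limiting coefficients.* For $k=n-1,n$, the kernel $K$ reproduces $P_k'e^{-V}$. Integrate by parts in this identity. The derivative of the polynomial part of $K$ has degree at most $n-2$, so it is orthogonal to $P_k$, and
$$\psi_k'(x)=-V'(x)\psi_k(x)+2\int K(x,y)V'(y)\psi_k(y)\,dy.$$
Using $\int K(x,y)\Psi(y)\,dy=(0,\psi_{n-1}(x))^T$ and Eq. (2), we obtain the known system [12–14]
$$\Psi'=nMJ\Psi,\qquad M(x)=F(x)S+2b\int Q(x,y)\Psi(y)\Psi(y)^Tdy, \tag{13}$$
where $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $S=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. We claim that, uniformly on $[-r,r]$,
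$$|\Psi|\le C,\qquad M=h\Omega+o(1). \tag{14}$$

Since $F$ is odd, $h\Omega(x)=F(x)S+\int Q(x,y)\Omega(y)\,d\sigma(y)$. Split this integral and the one in Eq. (13) by a continuous cutoff $0\le\chi(x-y)\le1$, equal to $1$ near the diagonal and to $0$ for $|x-y|\ge\epsilon$. The far parts have kernel $[F(x)-F(y)]g(x-y)$, with $g$ bounded and uniformly continuous. By Eq. (9) they differ by $o(1)$, uniformly in $x$. With (b), this gives
$$M=h\Omega+N_\epsilon+O(\epsilon^\gamma)+o(1),\qquad N_\epsilon=2b\int\chi Q\,\Psi\Psi^Tdy\ \ge0. \tag{15}$$

The same splitting, with (a), shows that $h\le C$, and that $h(x)-h(y)\to0$ when $x-y\to0$ and $n\to\infty$. Moreover,
$$2h(x)\ge\int|F(y)-F(x)|\,d\sigma(y)\ge\int y\,[F(y)-F(x)]\,d\sigma(y)=1.$$
Thus $cn\le\omega\le Cn$, and $\omega(y)/\omega(x)\to1$ when $x-y\to0$. Also $h\Omega\ge(1-r)/2$, so Eq. (15) gives $M\ge c$ for large $n$.

Let $m=\max|\Psi|^2$ and $\Lambda=\sup\|M\|$ on $[-r,r]$. To bound $N_\epsilon$, use the first part of (b) for $|x|\ge r/2$ and the second for $|x|<r/2$. This gives
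$$\Lambda\le C+[C\epsilon^\gamma+o(1)]\,m.$$

Conversely, by Eq. (13) the vector $\Psi$ turns clockwise with angular speed between $cn$ and $\Lambda n$, and $|\Psi'|\le\Lambda n|\Psi|$. Take an interval $I\subset[-r,r]$ of length $1/(\Lambda n)$ containing a point where $|\Psi|^2=m$. On $I$ we have $|\Psi|^2\ge e^{-2}m$, and $\Psi$ turns by at most one radian. By Eq. (2), $K\ge cnm$ on $I\times I$. But $K$ is an orthogonal projection, so $\iint_{I\times I}K\le|I|$. Therefore $m\le C\Lambda$.

For small $\epsilon$ the two inequalities give $m\le C$. Applying this bound with a larger $r$, we get $N_\epsilon=O(\epsilon^\gamma)+o(1)$. This proves Eq. (14).

*The third step determines the amplitude of $\Psi$.* Consecutive polynomials have no common zero, so we may define $R>0$ and a continuous phase $\Phi$ by
$$Re^{i\Phi}=\psi_n+i\,\frac{\psi_{n-1}-x\psi_n}{\sin\theta}.$$
With $u=e^{-i\Phi}(1,e^{i\theta})^T$, this says that
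$$\Psi=R\operatorname{Re}u,\qquad \Psi\Psi^T=\tfrac12R^2\,(\Omega+\operatorname{Re}uu^T). \tag{16}$$
Equations (13) and (14) give $(Re^{i\Phi})'=[-i\pi\omega+o(n)]\,Re^{i\Phi}$, that is,
$$R'/R=o(n),\qquad \Phi'=-\pi\omega\,[1+o(1)]. \tag{17}$$
So a shift of $x$ by $t/\omega(x)$, with $t$ bounded, multiplies $R$ by $1+o(1)$ and changes $u$ into $e^{i\pi t}u+o(1)$.

Let $P=(P_n,P_{n-1})^T$ and $q=(q_n,q_{n-1})^T$. By Eq. (2), $b\,P\wedge q=\sum_{k<n}P_k(z)\int P_kw\,dy=1$. Together with Eq. (6), this gives
$$W(z):=\frac S{2b}+\int\frac{\Psi\Psi^Tdy}{z-y}=\frac{Pq^T+qP^T}2,\qquad W(x+i0)\,J\Psi(x)=-\frac{\Psi(x)}{2b}. \tag{18}$$

Fix $|x|\le r$, and let $R,u,\theta,\Omega,\omega$ denote values at $x$. For bounded $\zeta$ with $\operatorname{Im}\zeta\ge0$, the matrix $W(x+\zeta/\omega)$ differs by a real symmetric matrix, independent of $\zeta$, from
$$\int\Psi\Psi^T\!\left(x+\frac t\omega\right)\left[\frac1{\zeta-t}+\frac t{1+t^2}\right]dt.$$
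Real $\zeta$ is understood as a limit from above.

In this integral we may replace $\Psi\Psi^T$ by $\frac12R^2[\Omega+\operatorname{Re}(e^{2\pi it}uu^T)]$, at a cost $o(1)$. Indeed, on bounded sets of $t$ the difference tends to zero uniformly and has bounded derivative, which suffices up to the real axis. For large $t$ the bracket is $O(t^{-2})$, and $\Psi$ is bounded within a fixed distance $d$ of $x$. Points farther than $d$ contribute $O(1/\omega d^2)$, because $\int|\Psi|^2dy=2$. Evaluating the new integral by residues, we find
$$W(x+\zeta/\omega)=X-\tfrac{i\pi}2R^2\,(\Omega+e^{2\pi i\zeta}uu^T)+o(1),$$
with $X$ real, symmetric and independent of $\zeta$.

For any value of $\Phi$ we have $\Omega+uu^T=u\operatorname{Re}u^T+(\operatorname{Re}u)\,u^T$ and $\operatorname{Re}u\wedge\operatorname{Im}u=\sin\theta$. Hence $(\Omega+uu^T)J\operatorname{Re}u=-i\sin\theta\operatorname{Re}u$. The last identity in Eq. (18), applied at $x+t/\omega$, therefore reads
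$$XJ\xi_t=\left(\tfrac\pi2R^2\sin\theta-1\right)\xi_t+o(1),\qquad \xi_t=\frac{\Psi(x+t/\omega)}R=\operatorname{Re}(e^{i\pi t}u)+o(1).$$
The vectors $\xi_0$ and $\xi_{1/2}$ are bounded, with determinant $-\sin\theta+o(1)$. So $XJ$ is within $o(1)$ of the scalar matrix $\frac\pi2R^2\sin\theta-1$. But $\operatorname{tr}XJ=0$, because $X$ is symmetric. Thus the scalar and $X$ both tend to zero:
$$R^2=\frac{2+o(1)}{\pi\sin\theta},\qquad W\!\left(x+\frac\zeta\omega\right)=-\frac i{\sin\theta}\,(\Omega+e^{2\pi i\zeta}uu^T)+o(1). \tag{19}$$

The rest is substitution. We continue to calculate with $a_n=1$, but state Eqs. (20)–(29) in the original units, where $x=a_n\cos\theta_x$. Equations (16), (19) and (2) give
$$\psi_n(x)=[1+o(1)]\sqrt{\frac2{\pi a_n\sin\theta_x}}\,\cos\Phi(x), \tag{20}$$
$$K(x,y)=[1+o(1)]\,\frac{\cos\Phi(x)\cos[\Phi(y)-\theta_y]-\cos[\Phi(x)-\theta_x]\cos\Phi(y)}{\pi(x-y)\sqrt{\sin\theta_x\sin\theta_y}}. \tag{21}$$
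Here $\Phi$ is the exact phase, about which we have proved only Eq. (17). We do not reprove the finer description of the phase that Ref. [2] quotes from Ref. [4]. None of the formulas below depends on it.

Consider first the smoothed correlations. A bar will denote the average over any intervals in the bulk around $x$ and $y$ whose lengths $L$ satisfy $nL/a_n\to\infty$ and $L/|x-y|\to0$. On such an interval $-\Phi'/\pi\omega(x)=1+o(1)$. Inserting this factor under the integral shows that $\overline{e^{2i\Phi}}\to0$, and hence $\overline{uu^T}\to0$.

For symmetric matrices let $\Delta(X,Y)=X_{11}Y_{22}+X_{22}Y_{11}-2X_{12}Y_{12}$. Then
$$\Delta(vv^T,v'v'^T)=(v\wedge v')^2,\qquad\Delta(\Omega(x),\Omega(y))=2(1-xy),\qquad\Delta(\Omega,uu^T)=0.$$
Averaging the square of Eq. (2) with the help of Eqs. (16) and (19) gives *global universality*:
$$-\overline{K(x,y)^2}=-\frac{1+o(1)}{2\pi^2}\,\frac{a_n^2-xy}{(x-y)^2\sqrt{a_n^2-x^2}\sqrt{a_n^2-y^2}}. \tag{22}$$

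At short distances, the numerator in Eq. (21) is $\sin\theta_x\sin[\Phi(y)-\Phi(x)]+O(|x-y|/a_n)$. Equation (17) then gives *local universality*, uniformly for bounded real $s,s'$:
$$\frac1{\omega(x)}K\!\left(x+\frac s{\omega(x)},\,x+\frac{s'}{\omega(x)}\right)\longrightarrow\frac{\sin\pi(s-s')}{\pi(s-s')}. \tag{23}$$
The two-level cluster function tends to the square of this kernel. Setting $s=s'=0$ gives the density of levels,
$$K(x,x)=[1+o(1)]\,\omega(x). \tag{24}$$

The link between the Szegő function and Dyson's equation is a Fourier identity. Expand $V(\cos\varphi)=\sum c_k\cos k\varphi$. Writing $1-x^2=(1-y^2)+(y-x)(y+x)$ and using Eq. (5), we get
$$\pi\omega\sin\theta=n+\mathcal P\!\!\int\frac{(1-y^2)V'(y)}{y-x}\,d\sigma(y)=n-\sum kc_k\cos k\theta.$$
The last equality holds in $L^2(d\theta)$: the principal value is the conjugate function of $\sin\varphi\,V'(\cos\varphi)=\sum kc_k\sin k\varphi$. The Szegő function of $e^{-2V(\cos\varphi)}|\sin\varphi|$ is $D(z)=\sqrt{(1-z^2)/2}\,\exp(-\sum c_kz^k)$. Therefore
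$$\frac1{\pi a_n\sin\theta}\,\frac d{d\theta}\left[n\theta+\arg D(e^{i\theta})\right]=\omega(x)+\frac1{2\pi a_n\sin\theta}=[1+o(1)]\,K(x,x). \tag{25}$$
Integrating the same series against $\ln|\cos\theta-\cos\varphi|=-\ln2-2\sum_{k\ge1}k^{-1}\cos k\theta\cos k\varphi$ gives the mean-field equation, with a constant $\mu$:
$$V(x)=\int_{-a_n}^{a_n}\omega(y)\ln|x-y|\,dy+\mu. \tag{26}$$

Next let $G(z)=\langle\operatorname{tr}(z-\mathbf H)^{-1}\rangle=\int K(y,y)\,dy/(z-y)$. Since $K(y,y)=bw\,P'\wedge P$, Eq. (6) gives $G=b\,P'\wedge q$. On the real axis $P'=V'P+nMJP$, so by Eq. (18)
$$G(x+i0)=V'(x)+bn\,\Delta\big(M(x),W(x+i0)\big).$$
Equations (14) and (19) now yield, for $p=\pm1$,
$$G(x+ip0)=V'(x)-i\pi p\,\omega(x)+o(\omega(x)). \tag{27}$$

Finally, let $G_c(z,z')$ be the covariance of $\operatorname{tr}(z-\mathbf H)^{-1}$ and $\operatorname{tr}(z'-\mathbf H)^{-1}$. For a projection kernel, the covariance of $\operatorname{tr}f(\mathbf H)$ and $\operatorname{tr}g(\mathbf H)$ is $\frac12\iint[f(x)-f(y)][g(x)-g(y)]K^2\,dx\,dy$. With Eq. (2), this gives
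$$G_c(z,z')=b^2\det\int\frac{\Psi\Psi^Tdy}{(z-y)(z'-y)}=b^2\,\frac{\det[W(z)-W(z')]}{(z-z')^2}.$$
We have $\det(W-W')=\det W+\det W'-\Delta(W,W')$. By Eq. (19) and its complex conjugate, $\det W(x+ip0)\to-1$, and the average of $W(x+ip0)$ is $-ip\,\Omega/\sin\theta+o(1)$. Hence
$$\overline{G_c(x+ip0,\,y+ip'0)}=\frac1{2(x-y)^2}\left[pp'\,\frac{a_n^2-xy}{\sqrt{a_n^2-x^2}\sqrt{a_n^2-y^2}}-1+o(1)\right]. \tag{28}$$

For the local limit, take $z=x+\zeta/\omega$ and $z'=x+\zeta'/\omega$. If both lie in the same half-plane, $W-W'$ is within $o(1)$ of a bounded matrix of rank at most one, and its determinant tends to zero. If $\zeta$ is in the upper and $\zeta'$ in the lower half-plane, then
$$W-W'=-\frac i{\sin\theta}\,U\begin{pmatrix}e^{2\pi i\zeta}&1\\1&e^{-2\pi i\zeta'}\end{pmatrix}U^T+o(1),$$
where $U$ has columns $u,u^*$ and $\det U=-2i\sin\theta$. So $G_c/\omega^2\to(e^{2\pi i(\zeta-\zeta')}-1)/(\zeta-\zeta')^2$. At $\zeta=s+ip0$ and $\zeta'=s'+ip'0$, the cases combine into
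$$\frac{G_c}{\omega(x)^2}\longrightarrow\pi^2|p-p'|\,\delta(s-s')+i(p-p')\,\frac{\sin\pi(s-s')}{(s-s')^2}\,e^{i\pi(s-s')\operatorname{sign}(p-p')}. \tag{29}$$
This holds pointwise for $s\ne s'$. It also holds in the sense of distributions, with a principal value in the last term. Indeed, the integral formula for $G_c$ gives $|G_c|/\omega^2\le C/|\operatorname{Im}\zeta\operatorname{Im}\zeta'|$ on bounded sets, and under such a bound convergence of analytic functions passes to their distributional boundary values.

It remains to treat the Erdős potentials that violate (4), such as $\exp|x|^\alpha$ with $0<\alpha\le1$. Put $\alpha=T(0+)\le1$. In the original units write $V'=\tilde V'+E$, where $\tilde V'$ is continuous, linear on $[-x_0,x_0]$, and equal to $V'$ elsewhere. Then $|E|\le C|x|^{\alpha-1}$.

The weight is bounded above and below on $[-2x_0,2x_0]$. Expanding $P_k$ in the orthonormal Legendre polynomials of that interval, which are uniformly bounded on $[-x_0,x_0]$, gives $\psi_k^2\le Cn$ on $[-x_0,x_0]$ for $k\le2n$. Splitting at $|x|=1/n$, we get $\int|E|\psi_k^2\,dx=O(n^{1-\alpha})$. For $|x|\ge\delta/2$, the difference quotient of $E$ is at most $C_\delta(1+|E(y)|)$ in modulus.

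After rescaling, $E$ therefore contributes $O(a_n^2n^{-\alpha})=o(1)$ to the total variation of the measures in the first step, and to $M$ and $h$ on the set considered. The part of $F$ coming from $\tilde V'$ is monotone, and its difference quotient tends to zero uniformly on $[-r,r]^2$.

So the first step is unchanged. In the second, $N_\epsilon\to0$ directly, and $m\le C\Lambda$ holds on each of the two intervals. In the third we take $d=\delta/2a_n$, for which $\omega d^2\to\infty$. The Fourier series leading to Eqs. (25) and (26) converge in $L^p$ for some $p>1$, which is enough. This completes the proof.

In summary, the bulk formulas of Ref. [2] for the density, the correlators and the Green's functions follow from three facts. Monotonicity of the confining force makes the ratio of the limiting Stieltjes transforms of $\psi_n^2$ and $\psi_{n-1}^2$ positive on the real axis, and hence equal to one. The projection property of $K$ bounds the wave functions. The vanishing of $\operatorname{tr}XJ$ for symmetric $X$ fixes their amplitude and their Cauchy transforms. The argument needs no equilibrium problem, no weighted polynomial approximation and no local analysis of the band edge. It gives no rate of convergence and says nothing about edge statistics.

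---

[1] M. L. Mehta, *Random Matrices*, 2nd ed. (Academic Press, 1991).

[2] V. Freilikher, E. Kanzieper and I. Yurkevich, *Theory of random matrices with strong level confinement*, cond-mat/9510002.

[3] E. Brézin and A. Zee, Nucl. Phys. B **402**, 613 (1993).

[4] D. S. Lubinsky, Acta Appl. Math. **33**, 121 (1993).

[5] P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin, S. Venakides and X. Zhou, Comm. Pure Appl. Math. **52**, 1335 and 1491 (1999); K. T.-R. McLaughlin and P. D. Miller, arXiv:0805.1980.

[6] L. Pastur and M. Shcherbina, J. Stat. Phys. **86**, 109 (1997); arXiv:0705.1050.

[7] E. Levin and D. S. Lubinsky, Adv. Math. **219**, 743 (2008); Constr. Approx. **29**, 247 (2009). See also D. S. Lubinsky, Ann. of Math. **170**, 915 (2009), and the survey SIGMA **12**, 078 (2016).

[8] E. Levin and D. S. Lubinsky, *Orthogonal Polynomials for Exponential Weights* (Springer, 2001).

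[9] B. Eichinger, M. Lukić and B. Simanek, Ann. of Math. **203** (2026); arXiv:2108.01629.

[10] P. Bourgade and J. Huang, *Loop equations characterize random matrix statistics*, arXiv:2607.07617.

[11] J. Ambjørn, J. Jurkiewicz and Yu. Makeenko, Phys. Lett. B **251**, 517 (1990); K. Johansson, Duke Math. J. **91**, 151 (1998).

[12] E. Kanzieper and V. Freilikher, *Spectra of large random matrices: a method of study*, cond-mat/9809365.

[13] J. Shohat, Duke Math. J. **5**, 401 (1939); S. S. Bonan and D. S. Clark, J. Approx. Theory **63**, 210 (1990); C. A. Tracy and H. Widom, Commun. Math. Phys. **163**, 33 (1994).

[14] H. N. Mhaskar, J. Approx. Theory **63**, 238 (1990).

[15] G. Freud, Proc. Roy. Irish Acad. A **76**, 1 (1976).

[16] S. Albeverio, L. Pastur and M. Shcherbina, Commun. Math. Phys. **224**, 271 (2001).

[17] Y. Last and B. Simon, Invent. Math. **135**, 329 (1999); C. Remling, Ann. of Math. **174**, 125 (2011).

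[18] D. S. Lubinsky, H. N. Mhaskar and E. B. Saff, Bull. Amer. Math. Soc. **15**, 217 (1986); Constr. Approx. **4**, 65 (1988).
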